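# The Optimal Cost of Reflecting Through the Stationary State of a Nonreversible Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Monte Carlo algorithms rely on the reflection through the stationary state of a Markov chain. For a reversible chain with mixing time $\tau$, this reflection costs $\mathcal O(\sqrt\tau\log(1/\epsilon))$ queries at error $\epsilon$. Claudon, Piquemal and Monmarché treated nonreversible chains, but their cost can be linear in $\tau$ however slightly detailed balance is broken on average. We give an algorithm that always meets their bound and that also uses only
$$\mathcal O\big(\sqrt\tau\,\log(1/\epsilon)+\tau\log(1+\sqrt\theta/\epsilon)\big)$$
queries. Here $\theta$ is the squared Hellinger distance between a stationary transition and its reversal, and is at most a quarter of the entropy production per step. We prove that this expression is optimal in all three parameters, up to a constant factor. We also locate the point at which access to the time-reversal becomes necessary: it lies at $\theta\tau\asymp\epsilon^2$.

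## Main

### 1. Introduction

Quantum algorithms for search, annealing and Monte Carlo estimation share a subroutine [2–4]. Given a Markov kernel $P$ with stationary distribution $\pi$, it implements $2|\pi\rangle\langle\pi|-1$, where $|\pi\rangle=\sum_x\sqrt{\pi(x)}|x\rangle$. When $P$ is reversible, Szegedy's walk does so in about the square root of the mixing time $\tau$. Driven physical systems and many efficient samplers are not reversible.

Claudon, Piquemal and Monmarché [1] proposed two constructions for such chains. The first applies to every ergodic kernel and needs the time-reversal $P^\star$. It costs $\mathcal O(\sqrt{\tau_{\rm rev}\tau(\epsilon)}\log(1/\epsilon))$, where $\tau_{\rm rev}$ is a reversibilization time [1, Proposition 1]. The second needs only $P$ and reflects through the leading eigenvector of the flat discriminant $D$. It is accurate when $1-\langle\pi|D|\pi\rangle$ is small compared with the gap of $D$, and better estimates of that gap are listed in [1] as a research direction.

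Drif [5] recently built multistage state preparation on both constructions, with the same dependence on their gaps. A further benchmark is older. Applied to $(1+P)/2$, the method of Magniez, Nayak, Roland and Santha [3, Section 5] costs $\mathcal O(\ell\log(1/\epsilon))$, where $\ell^{-2}$ is the gap of $(P+P^\star)/2$. As we check below, this is already at least as good as the first bound of [1]. Yet one rarely visited one-way loop is enough to make both bounds linear in $\tau$. This leads to the following question.

*How much of the quadratic speedup survives a given amount of irreversibility?*

We answer it by:

- proving a Poincaré inequality which shows that the slow modes created by reversibilization live where the chain is irreversible,
- removing these modes with a sequence of killed reversibilizations, and
- proving a matching query lower bound.

The resulting algorithm meets both earlier bounds on every chain, and improves on them by up to a square root. At fixed precision, its cost is $\mathcal O(\sqrt{\tau(1+\theta\tau)})$, with $\theta=1-\langle\pi|D|\pi\rangle$. The cost is therefore $o(\tau)$ whenever $\tau\to\infty$ and the entropy production per step tends to zero. It is $\mathcal O(\sqrt\tau)$ whenever the entropy produced during one mixing time is bounded.

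Several other works are related. Nearly reversible dynamics have been treated perturbatively for Langevin algorithms [6] and for biased cycles [7]. For reversible chains, Zhang [8] avoids slow modes by restricting the input state, whereas our guarantee covers all inputs. The principle that dissipation limits the acceleration due to irreversibility is known in stochastic thermodynamics [9, 10]. Our Poincaré inequality is a local form of that principle.

### 2. Technical background

**a. Markov chains and time scales.** Let $P$ be an ergodic kernel on a finite set $\mathbb S$ with at least two states. Write $\Gamma(x,y)=\pi(x)P(x,y)$, $P^\star(x,y)=\Gamma(y,x)/\pi(x)$ and $P_A=(P+P^\star)/2$. The worst-case total variation mixing time is $\tau(\epsilon)$, and $\tau=\tau(1/4)$. Functions on $\mathbb S$ are real, carry the inner product of $L^2(\pi)$, and are called centered if their $\pi$-mean is zero. The Dirichlet form is
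$$\mathcal E(f)=\langle f,(1-P)f\rangle_\pi=\tfrac12\sum_{x,y}\Gamma(x,y)\,(f(y)-f(x))^2 .$$
Let $t$ and $\ell$ be the smallest constants such that, for all centered $f$,
$$\|f\|_\pi\le t\,\|(1-P)f\|_\pi,\qquad \|f\|_\pi^2\le\ell^2\,\mathcal E(f).$$
The number $t$ is Chatterjee's relaxation time [11, 12].

Let $\gamma_k$ be the spectral gap of $P^k(P^\star)^k$. The pseudo-spectral gap is $\gamma_\infty=\max_k\gamma_k/k$, and $\tau_{\rm rev}$ is the least maximizer. Paulin proved that $\gamma_\infty\ge1/(2\tau)$ [13, Proposition 3.4]. The Methods derive the elementary comparisons
$$\sqrt t\le\ell\le\sqrt2\,t,\qquad t\le4\tau,\qquad \ell^2\le2\tau_{\rm rev}/\gamma_\infty\le4\tau_{\rm rev}\tau. \tag{1}$$

**b. Irreversibility.** Define the local irreversibility and its mean by
$$V(x)=1-\sum_y\sqrt{P(x,y)P^\star(x,y)},\qquad \theta=\mathbb E_\pi[V]=\tfrac12\sum_{x,y}\Big(\sqrt{\Gamma(x,y)}-\sqrt{\Gamma(y,x)}\Big)^2 .$$
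Both lie in $[0,1]$, and $\theta=0$ exactly when $P$ is reversible. Since $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$, the entropy production $\sum_{x,y}\Gamma(x,y)\ln\frac{\Gamma(x,y)}{\Gamma(y,x)}$ is at least $4\theta$. We write $\mathcal V(f)=\mathbb E_\pi[Vf^2]$, and also use $V$ for the corresponding diagonal matrix.

**c. Oracles and reflections.** Let $\square|x\rangle=\sum_y\sqrt{P(x,y)}|x,y\rangle$, and define $\square^\star$ from $P^\star$ in the same way. We use the transition oracles of [1, 5]. These are unitaries with $O_P|x,\perp\rangle=\square|x\rangle$ and $O_{P^\star}|x,\perp\rangle=\square^\star|x\rangle$, where $\perp$ is a blank symbol. Their action on other inputs is arbitrary. A query is a use of either oracle or its inverse, possibly controlled. The Szegedy operators $R$ and $R^\star$ counted in [1] take two queries each.

An *$\epsilon$-reflection* is a circuit $U$ with
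$$\big\|U(|0\rangle\otimes1)-|0\rangle\otimes(2|\pi\rangle\langle\pi|-1)\big\|\le\epsilon$$
in spectral norm. We always take $0<\epsilon\le1/2$.

**d. Encodings and discriminants.** A circuit $U$ *encodes* $A$ if $(\langle0|\otimes1)U(|0\rangle\otimes1)=A$. Its *cost* is its number of queries. With $S$ the register swap, the following matrices are encoded at cost two:
$$\mathcal D=\square^\dagger S\square^\star,\qquad D=\square^\dagger S\square,\qquad 1-V=\square^\dagger\square^\star .$$
The first two are the curved and flat discriminants of [1]. Their entries are $\sqrt{\pi(x)/\pi(y)}\,P(x,y)$ and $\sqrt{P(x,y)P(y,x)}$. In particular $\theta=1-\langle\pi|D|\pi\rangle$.

Set $\mathcal D_A=(\mathcal D+\mathcal D^\dagger)/2$. The vector $g=\sum_x\sqrt{\pi(x)}f(x)|x\rangle$ satisfies $\langle g|1-\mathcal D_A|g\rangle=\mathcal E(f)$ and $\langle g|V|g\rangle=\mathcal V(f)$. It is orthogonal to $|\pi\rangle$ exactly when $f$ is centered.

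**e. Polynomial transforms.** We use the following facts from [14]. Products of encoded matrices are encoded at the sum of the costs. So are linear combinations whose coefficients have absolute sum at most one. If $A$ is encoded at cost $q$, then $1-2A^\dagger A$ is encoded at cost $2q$.

If $A$ is also Hermitian, let $\upsilon$ be a real polynomial of degree $k$ and definite parity with $|\upsilon|\le1$ on $[-1,1]$. Then $\upsilon(A)$ is encoded at cost $\mathcal O(kq)$. There is such a polynomial, even and of degree $\mathcal O(\log(1/\eta))$, that is within $\eta$ of $-1$ on $[0,1/4]$ and within $\eta$ of $1$ on $[1/2,1]$.

### 3. Eigenvalue transformations of killed reversibilizations

Consider a chain that occasionally enters a one-way loop of length $n$. It leaves after $n$ steps, while $P_A$ diffuses there for about $n^2$ steps. Thus $\ell$ is at least of order $n$, however little mass the loop carries. The responsible slow mode is supported where $V=1$. The next inequality shows that this is general: a function with energy far below $1/t$ must see a large irreversibility.

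**Proposition 1.** *There is an absolute constant $C\ge1$ such that, for every ergodic kernel and every centered $f$,*
$$\|f\|_\pi^2\le C\,t\,\Big(\mathcal E(f)+\sqrt{\mathcal E(f)\,\mathcal V(f)}\Big). \tag{2}$$

This suggests running $P_A$ and killing it at rate $sV(x)$. For $s\in[0,1]$, define the *killed reversibilization* by its symmetrized generator
$$H_s=1-\mathcal D_A+sV .$$
The matrix $1-H_s/2=\frac12\mathcal D_A+\frac s2(1-V)+\frac{1-s}2$ is encoded at cost $\mathcal O(1)$. Put $t_1=2Ct$. For $s>0$ we have $\mathcal E+\sqrt{\mathcal E\mathcal V}\le2(\mathcal E+s\mathcal V)/\sqrt s$, so that
$$\langle g|H_s|g\rangle\ge\frac{\sqrt s}{t_1}\|g\|^2\quad\text{for } g\perp|\pi\rangle,\qquad\qquad \langle\pi|H_s|\pi\rangle=s\theta. \tag{3}$$

Killing raises the unwanted modes in proportion to $\sqrt s$, and the stationary state only in proportion to $s$. A large $s$ gives a cheap but biased filter, and a small $s$ gives an accurate but expensive one. The algorithm applies filters with decreasing values of $s$. Each one only has to reduce the error left by the previous ones by a constant factor. This gives our main result.

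**Proposition 2.** *Let $P$ be an ergodic kernel and $\kappa=\min\{1,t\sqrt\theta/\ell\}$. An $\epsilon$-reflection can be constructed with*
$$\mathcal O\big(\sqrt t\,\log(1/\epsilon)+\ell\log(1+\kappa/\epsilon)\big) \tag{4}$$
*queries. This number is $\mathcal O(\ell\log(1/\epsilon))$, hence $\mathcal O(\sqrt{\tau_{\rm rev}\tau}\log(1/\epsilon))$. It is also*
$$\mathcal O\big(\sqrt\tau\,\log(1/\epsilon)+\tau\log(1+\sqrt\theta/\epsilon)\big). \tag{5}$$
*The parameters $t,\ell,\theta$ may be replaced by upper bounds, and the circuit depends on $P$ only through these bounds and the oracles.*

For $\epsilon>\sqrt\theta$, the second term of (5) grows like $1/\epsilon$. Section 5 shows that this cannot be avoided if only the mean of $V$ is known. It can be avoided if the tail of $V$ is controlled, by killing the chain only where $V$ exceeds a threshold.

**Proposition 3.** *Let $v>0$ satisfy $\mathbb E_\pi[V\mathbf 1_{V>v}]\le\epsilon^2v$. An $\epsilon$-reflection can be constructed with*
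$$\mathcal O\Big(\big(\sqrt{t\log(1/\epsilon)}+t\sqrt v\big)\log^2(1/\epsilon)\Big)$$
*queries.*

For example, if $\mathbb E_\pi[e^{V/v_0}]\le2$, one can take $v=\mathcal O(v_0\log(1/\epsilon))$. The cost is then $\sqrt t+t\sqrt{v_0}$, up to powers of $\log(1/\epsilon)$.

### 4. The spectrum of the flat discriminant

The flat discriminant already contains a killing term: the Methods show that $H_1\le3(1-D)$. Together with (3), this gives an estimate of its spectrum for every ergodic kernel, whether or not $D$ is primitive.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for every ergodic kernel, the second largest eigenvalue of $D$ is at most $1-c/t$. If $\theta t\le c\,\epsilon^2$, an $\epsilon$-reflection can be constructed with $\mathcal O(\sqrt t\log(1/\epsilon))$ queries to $O_P$ and none to $O_{P^\star}$.*

The largest eigenvalue of $D$ is at least $1-\theta$. The condition of reversibility on $\pi$-average of [1], in the one-sided form used in [5], therefore follows from $\theta\tau\ll1$ alone.

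### 5. Optimality

Let $\mathcal C(\tau,\theta)$ be the class of ergodic kernels with mixing time at most $\tau$ and irreversibility at most $\theta$. An algorithm for this class is a family of circuits that may depend on $\mathbb S,\tau,\theta,\epsilon$, and that yields an $\epsilon$-reflection for every kernel in the class.

**Proposition 5.** *There are absolute constants $\tau_0,\epsilon_0,C_0>0$ such that the following holds for all integers $\tau\ge\tau_0$, all $\epsilon\le\epsilon_0$ and all $\theta\in[0,1]$.*

1. *Every algorithm for $\mathcal C(\tau,\theta)$ makes $\Omega\big(\sqrt\tau\log(1/\epsilon)+\tau\log(1+\sqrt\theta/\epsilon)\big)$ queries on some state space.*
2. *If $\theta>0$, the class contains a kernel with $\ell=\Omega(\tau)$ and with a diagonal flat discriminant.*
3. *If $\theta\tau\ge C_0\epsilon^2$, every algorithm for the class that queries only $O_P$ makes $\Omega(\epsilon|\mathbb S|^{1/3})$ queries on arbitrarily large state spaces.*

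The first statement matches (5). The second separates Proposition 2 from the earlier constructions. On that kernel, the singular value constructions of [1, 3, 5] cost $\Omega(\tau)$ by (1), and the flat discriminant result [1, Proposition 3] does not apply to $P$. At fixed precision, Proposition 2 costs $\mathcal O(\tau^{1-a/2})$ when $\theta=\tau^{-a}$ with $0<a\le1$. The third statement shows that the hypothesis of Proposition 4 is sharp up to a constant.

### 6. Discussion

**a. Summary.** Expression (5) is the query complexity of the stationary reflection on $\mathcal C(\tau,\theta)$. At fixed precision there are three regimes. When $\theta\tau$ is small enough, the cost is $\sqrt\tau$ and forward transitions suffice. When $1/\tau\ll\theta\ll1$, the cost is $\tau\sqrt\theta$ and the time-reversal is needed. When $\theta$ is of order one, the cost is $\tau$.

These statements concern the reflection. As in [1], preparing $|\pi\rangle$ also requires an initial state that overlaps with it. Optimality is meant over the class, and particular chains may be easier.

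**b. Research directions.** The gain over $\ell\log(1/\epsilon)$ arises when irreversibility is unevenly distributed. Indeed, if $V\le v$ everywhere, (2) already gives $\ell=\mathcal O(\sqrt t+t\sqrt v)$. Systems with rare driven excursions are thus the natural application. For kinetic samplers, $V$ is typically of order one and (4) brings no gain. It would be useful to replace $V$ by a coarse-grained irreversibility that can still be encoded cheaply. The logarithmic factors in Proposition 3 have not been optimized.

## Methods

### a. Comparison of time scales

Let $f$ be centered with unit norm. Cauchy–Schwarz and Jensen's inequality give $\mathcal E(f)\le\|(1-P)f\|_\pi\le\sqrt{2\mathcal E(f)}$. Hence $\sqrt t\le\ell\le\sqrt2\,t$, and in particular $t\ge1/2$.

Since $\|P^kf\|_\pi\le\sqrt{1-\gamma_k}$, a stationary trajectory $(X_i)$ satisfies
$$\gamma_k/2\le\langle f,(1-P^k)f\rangle_\pi=\tfrac12\,\mathbb E\big[(f(X_k)-f(X_0))^2\big].$$
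By telescoping, the middle term is at most $k\|(1-P)f\|_\pi$ and the last is at most $k^2\mathcal E(f)$. Thus $t\le2k/\gamma_k$ and $\ell^2\le2k^2/\gamma_k$ for every $k$. Taking $k=\tau_{\rm rev}$ and using Paulin's bound proves (1).

Finally, $1-\|\frac{1+P}2f\|_\pi^2=\mathcal E(f)-\frac14\|(1-P)f\|_\pi^2$ lies between $\mathcal E(f)/2$ and $\mathcal E(f)$. So the singular value gap of $(1+P)/2$, which governs the method of [3], is $\Theta(\ell^{-2})$.

### b. The Poincaré inequality

**Proof of Proposition 1.** We first bound the antisymmetric part of $P$. Write
$$(P-P^\star)f(x)=\sum_y\big(P(x,y)-P^\star(x,y)\big)(f(y)-f(x))$$
and factor $a-b=(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$. Since $\sum_y(\sqrt{P(x,y)}-\sqrt{P^\star(x,y)})^2=2V(x)$, Cauchy–Schwarz gives
$$|(P-P^\star)f(x)|^2\le8V(x)\sum_yP_A(x,y)(f(y)-f(x))^2 .$$
Now $1-P=(1-P_A)-\frac12(P-P^\star)$. Hence, for every function $p$,
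$$|\langle p,(1-P)f\rangle_\pi|\le\sqrt{\mathcal E(p)\mathcal E(f)}+2\sqrt{\mathcal V(p)\mathcal E(f)}. \tag{6}$$

Let $f$ be centered with unit norm, and let $\alpha>0$. Let $h$ be the centered solution of $(1-P)h=\alpha f$. Then
$$\|h\|_\pi\le\alpha t,\qquad \mathcal E(h)=\alpha\langle h,f\rangle_\pi\le\alpha^2t .$$
Using $h$ itself as a test function would produce $\mathcal V(h)$, which we cannot control. We therefore replace the product $fh$ by $\Phi(f,h)$, where
$$\Phi(a,b)=\frac{a^3b}{a^2+b^2},\qquad\Phi(0,0)=0 .$$
This function is homogeneous of degree two and smooth away from the origin. So it is $C^1$, and its gradient is $K$-Lipschitz for an absolute constant $K\ge1$. Moreover $\partial_a\Phi(0,b)=0$ and $\partial_b\Phi(a,0)=a$. The functions $p=\partial_a\Phi(f,h)$ and $q=\partial_b\Phi(f,h)$ thus satisfy
$$|p|\le K|f|,\qquad|q-f|\le K|h|,\qquad\mathcal E(p)\le K^2\big(\mathcal E(f)+\mathcal E(h)\big). \tag{7}$$

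By stationarity, $\Phi(f(y),h(y))-\Phi(f(x),h(x))$ has mean zero under $\Gamma$. Expand this difference to first order at $(f(x),h(x))$. The remainder is at most $K/2$ times the squared increment of $(f,h)$, so
$$\big|\langle p,(1-P)f\rangle_\pi+\langle q,(1-P)h\rangle_\pi\big|\le K\big(\mathcal E(f)+\mathcal E(h)\big).$$
By (7), $\langle q,(1-P)h\rangle_\pi=\alpha\langle q,f\rangle_\pi\ge\alpha-K\alpha^2t$. By (6) and (7),
$$|\langle p,(1-P)f\rangle_\pi|\le K\big(\mathcal E(f)+\mathcal E(h)\big)+2K\sqrt{\mathcal V(f)\mathcal E(f)}.$$
Combining these three estimates,
$$\alpha-3K\alpha^2t\le2K\Big(\mathcal E(f)+\sqrt{\mathcal E(f)\mathcal V(f)}\Big).$$
The choice $\alpha=1/(6Kt)$ gives (2) with $C=24K^2$. **End of proof.**

### c. Sequences of filters

**Definition 1.** A *$d$-filter* for a unit vector $\phi$ is an operator $0\le F\le1$ such that $\langle\phi|F|\phi\rangle\ge1-d^2$ and whose second largest eigenvalue is at most $1/16$.

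**Lemma 1.** *Let $H\ge0$, with $1-H$ encoded at cost $\mathcal O(1)$, and let $n\ge1$. Suppose that the second smallest eigenvalue of $H$ is at least $n^{-2}$ and that $\langle\phi|H|\phi\rangle\le d^2/(49n^2)$. Then a $d$-filter for $\phi$ is encoded at cost $\mathcal O(n)$.*

**Proof.** Let $N=\lceil6n\rceil\le7n$, and define the Fejér polynomial by
$$\upsilon(\cos\varphi)=\Big(\frac{\sin(N\varphi/2)}{N\sin(\varphi/2)}\Big)^2=\sum_{|k|<N}\frac{N-|k|}{N^2}\cos k\varphi .$$
Its Chebyshev coefficients are nonnegative and sum to one. It is therefore a convex combination of an even and an odd polynomial bounded by one, and $F=\upsilon(1-H)$ is encoded at cost $\mathcal O(n)$.

For $E\in(0,2]$, the first expression gives $0\le\upsilon(1-E)\le2/(N^2E)$. This is at most $1/16$ when $E\ge n^{-2}$. The second expression and $1-\cos k\varphi\le k^2(1-\cos\varphi)$ give $0\le1-F\le N^2H$. Hence $\langle\phi|1-F|\phi\rangle\le d^2$. **End of proof.**

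The filters in the next lemma need not commute.

**Lemma 2.** *Let $J\ge3$ and $d_j=\min\{2^{-j},2^{-2J/3}\}$. For $1\le j\le J$, let $F_j$ be a $d_j$-filter for $\phi$. Then $G=F_J\cdots F_1$ satisfies $\|GG^\dagger-|\phi\rangle\langle\phi|\|\le16\cdot2^{-J}$.*

**Proof.** Let $\Pi^\perp=1-|\phi\rangle\langle\phi|$. From $(1-F_j)^2\le1-F_j$ we get $\|\Pi^\perp F_j\phi\|\le d_j$. For a unit vector $g\perp\phi$, the sum $\langle\phi|F_j|\phi\rangle+\langle g|F_j|g\rangle$ is at most the sum of the two largest eigenvalues of $F_j$. Hence $\|\Pi^\perp F_j\Pi^\perp\|\le1/16+d_j^2\le1/8$.

Take a unit vector $x_0$, and set $x_j=F_jx_{j-1}$ and $e_j=\|\Pi^\perp x_j\|$. Then $e_j\le d_j+e_{j-1}/8$. Induction gives $e_j\le2^{1-j}$, so $\|\Pi^\perp G\|\le2^{1-J}$.

For $x_0=\phi$, the same recursion gives $e_j\le2d_1$. Consequently
$$|\langle\phi|x_{j-1}\rangle-\langle\phi|x_j\rangle|=|\langle\phi|1-F_j|x_{j-1}\rangle|\le d_j^2+d_je_{j-1}\le3d_1^2 .$$
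Since $d_1^2=2^{-4J/3}$ and $J2^{-J/3}\le2$,
$$\langle\phi|GG^\dagger|\phi\rangle\ge|\langle\phi|G|\phi\rangle|^2\ge1-6Jd_1^2\ge1-12\cdot2^{-J}.$$
The other blocks of $GG^\dagger$ have total norm at most $2\|\Pi^\perp G\|\le4\cdot2^{-J}$. **End of proof.**

**Proof of Proposition 2.** We claim that a $d$-filter for $|\pi\rangle$ is encoded at cost
$$\mathcal O\big(\min\{\ell,\ \sqrt t+t\sqrt\theta/d\}\big). \tag{8}$$
For the first bound, apply Lemma 1 to $H_0/2$ with $n=\sqrt2\,\ell$. For the second, set
$$n=\max\{\sqrt{2t_1},\ 10\,t_1\sqrt\theta/d\},\qquad s=(2t_1/n^2)^2\le1 .$$
By (3) and the min-max principle, the second smallest eigenvalue of $H_s/2$ is at least $n^{-2}$. Also $\langle\pi|H_s/2|\pi\rangle\le2t_1^2\theta/n^4\le d^2/(50n^2)$. Lemma 1 applies and proves (8).

Choose $J\ge3$ so that $2^{-J}$ is a small constant multiple of $\epsilon$, and form $M=GG^\dagger$ as in Lemma 2. At least a third of the indices satisfy $j>2J/3$. These have $d_j=2^{-j}$, and they carry the largest values of the bound (8). Up to a constant, the cost of $M$ is therefore at most
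$$\sum_{j=1}^J\min\{\ell,\sqrt t+2^jt\sqrt\theta\}\le J\sqrt t+\ell\sum_{j=1}^J\min\{1,2^j\kappa\}=\mathcal O\big(J\sqrt t+\ell\log(1+2^J\kappa)\big),$$
which is (4).

Finally, encode $\upsilon(M)$ with $\upsilon(x)=1-2(1-x^2)^2$. This matrix is within $\mathcal O(2^{-J})$ of $\upsilon(|\pi\rangle\langle\pi|)=2|\pi\rangle\langle\pi|-1$. The spectrum of $M$ is within $16\cdot2^{-J}$ of $\{0,1\}$, where $\upsilon^2=1$ and $\upsilon'=0$. So the amplitude leaving the ancilla state $|0\rangle$ is at most $\|1-\upsilon(M)^2\|^{1/2}=\mathcal O(2^{-J})$. The circuit is thus an $\epsilon$-reflection.

Only upper bounds on $t,\ell,\theta$ were used, and (4) is nondecreasing in each of them. The remaining claims follow from (1). **End of proof.**

### d. Killing above a threshold

Testing whether $V(x)>v$ at every step would be too expensive. Instead we attach to each state a short auxiliary chain, which cancels the killing when $V(x)$ is small.

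**Proof of Proposition 3.** The hypothesis for $(v,\epsilon)$ implies the hypothesis for $(k^2v,\epsilon/k)$ whenever $k\ge1$. It therefore suffices to reach error $\mathcal O(\epsilon)$ for small $\epsilon$. Set
$$L=\lceil\log_2(1/\epsilon)\rceil,\qquad w=\max\{4v,L/t\},\qquad n=t\sqrt w,\qquad s=(tw)^{-2}.$$
Then $sw=n^{-2}$, $s\le L^{-2}$, $t\le n^2$ and $L^2/w\le n^2$. We must achieve cost $\mathcal O(nL^2)$. If $w>1$, then $\ell\le\sqrt2\,n$ and Proposition 2 suffices. Assume $w\le1$.

*The operator.* Let $B=(\square-\square^\star)/\sqrt2$, so that $B^\dagger B=V$. On $\mathcal K=\mathbb C^{\mathbb S}\oplus\mathbb C^{\mathbb S\times\mathbb S}$, put
$$X=\begin{pmatrix}0&B^\dagger\\B&0\end{pmatrix}.$$
Then $X^2$ acts as $V$ on $\mathbb C^{\mathbb S}\subset\mathcal K$. For $g=(g_0,\dots,g_L)\in\mathbb C^{\mathbb S}\oplus\mathcal K^L$, with $g_{L+1}=0$, define
$$r_0=\sqrt s\,Xg_0-\sqrt w\,g_1,\qquad r_i=Xg_i-\sqrt w\,g_{i+1}\quad(1\le i\le L).$$
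Let $e=\sum_{i=0}^L\|r_i\|^2$, and define $H$ by $\langle g|H|g\rangle=\langle g_0|H_0|g_0\rangle+e$.

The map $g\mapsto r$ is a restriction of $\mathrm{diag}(\sqrt s,1,\dots,1)\otimes X-\sqrt w\,\mathrm{Shift}\otimes1$. A third of it is therefore encoded at cost $\mathcal O(1)$. By Section 2e, so is $1-2H/11$.

*Its second eigenvalue.* Let $W=V\mathbf 1_{V\ge4w}$, and let $f$ be centered with unit norm. If $\mathbb E_\pi[Wf^2]\ge w$, then $s\,\mathbb E_\pi[Wf^2]\ge n^{-2}$. Otherwise $\mathcal V(f)\le5w$, and (2) gives $1\le C\big(n^2\mathcal E(f)+\sqrt{5n^2\mathcal E(f)}\big)$. In both cases,
$$\mathcal E(f)+s\,\mathbb E_\pi[Wf^2]=\Omega(n^{-2}). \tag{9}$$

Suppose $g_0\perp|\pi\rangle$. Denote by hats the coordinates along an eigenvector of $X$ with eigenvalue $\xi$. If $\xi^2\ge4w$, telescoping gives $\sqrt s\,\xi\,\hat g_0=\sum_{i=0}^L(\sqrt w/\xi)^i\,\hat r_i$. Applying Cauchy–Schwarz and summing over these eigenvectors yields $s\langle g_0|W|g_0\rangle\le4e/3$. By (9), $\|g_0\|^2=\mathcal O(n^2\langle g|H|g\rangle)$.

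For the other components, solve the recursion forwards if $\xi^2\le w$ and backwards if $\xi^2>w$. Either way, $|\hat g_i|\le\sqrt s\,|\hat g_0|+w^{-1/2}\sum_j|\hat r_j|$ for $i\ge1$. Therefore
$$\sum_{i\ge1}\|g_i\|^2\le2Ls\|g_0\|^2+2L(L+1)e/w\le2\|g_0\|^2+4n^2e .$$
Thus $\langle g|H|g\rangle=\Omega(n^{-2})\|g\|^2$ on a hyperplane, and the second smallest eigenvalue of $H$ is $\Omega(n^{-2})$.

*A state of low energy.* Put $u_0=|\pi\rangle$ and $u_i=\sqrt s\,(X/\sqrt w)^i\,\mathbf 1_{V\le v}|\pi\rangle$ for $1\le i\le L$. Then $\|u_i\|\le2^{-i}$, so $1\le\|u\|^2\le4/3$. Only $r_0$ and $r_L$ can be nonzero, and
$$\langle u|H|u\rangle\le s\,\mathbb E_\pi[V\mathbf 1_{V>v}]+s\,v\,4^{-L}\le\epsilon^2n^{-2}.$$

*The reflection.* Lemma 1 gives an $\mathcal O(\epsilon)$-filter for $\phi=u/\|u\|$ at cost $\mathcal O(n)$. Using it for every $F_j$ in Lemma 2 encodes $|\phi\rangle\langle\phi|$ up to $\mathcal O(\epsilon)$, at cost $\mathcal O(nL)$.

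Compress the encoded matrix to the component $g_0$. The result is positive semidefinite and within $\mathcal O(\epsilon)$ of $\|u\|^{-2}|\pi\rangle\langle\pi|$. It has one eigenvalue in $[1/2,1]$, whose spectral projector is within $\mathcal O(\epsilon)$ of $|\pi\rangle\langle\pi|$. Its other eigenvalues lie in $[0,1/4]$. The last polynomial of Section 2e, with $\eta=\epsilon^2$, turns it into an $\mathcal O(\epsilon)$-reflection at total cost $\mathcal O(nL^2)$. **End of proof.**

### e. The flat discriminant

**Proof of Proposition 4.** The symmetric weights $\sqrt{\Gamma(x,y)\Gamma(y,x)}$ have row sums $\pi(x)(1-V(x))$. For $g=\sqrt\pi f$, it follows that
$$\langle g|1-D|g\rangle=\mathcal V(f)+\mathcal E'(f),\qquad\mathcal E'(f)=\tfrac12\sum_{x,y}\sqrt{\Gamma(x,y)\Gamma(y,x)}\,(f(y)-f(x))^2 .$$
The form $\mathcal E-\mathcal E'$ has symmetric weights $\frac12(\sqrt{\Gamma(x,y)}-\sqrt{\Gamma(y,x)})^2$, with row sums $\pi(x)V(x)$. Using $(a-b)^2\le2a^2+2b^2$, we obtain $\mathcal E-\mathcal E'\le2\mathcal V$. Hence $H_1\le3(1-D)$.

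By (3), the second smallest eigenvalue of $1-D$ is at least $1/(3t_1)$. Lemma 1, with $H=1-D$ and $n=\sqrt{3t_1}$, gives a $7\sqrt{3t_1\theta}$-filter for $|\pi\rangle$ that queries only $O_P$. If $c$ is small enough, this filter can serve as every $F_j$ in the proof of Proposition 2. **End of proof.**

### f. Lower bounds

We use the polynomial method [15], with extrapolation arguments of the kind used for small-error search [16]. Hiding a parity in two crossing paths is an idea from [17]. The link between coherent sampling and collision-type problems goes back to [18, 19].

We complete $O_P$ as $\sum_x|x\rangle\langle x|\otimes(1-|b_x\rangle\langle b_x|)$, where $|b_x\rangle=|\perp\rangle-\sum_y\sqrt{P(x,y)}|y\rangle$, and likewise $O_{P^\star}$. Throughout, $U$ is the circuit and $T$ is its number of queries.

**Lemma 3.** *Suppose that $\pi(h)\ge9/10$, and that $h$ is reached from every state in expected time at most $\Lambda$. Then the mixing time is at most $\lceil20\Lambda\rceil$.*

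**Proof.** Stationarity gives $\pi(h)(1-P^j(h,h))\le1-\pi(h)$, so $P^j(h,h)\ge8/9$ for every $j$. For $k\ge20\Lambda$, Markov's inequality and the strong Markov property give $P^k(x,h)\ge\frac{19}{20}\cdot\frac89>\frac34$. Thus $P^k(x,\cdot)$ and $\pi$ share mass at least $3/4$. **End of proof.**

We now define the hard kernels. Fix integers $n\ge2$ and $K\ge1$, a drift $\delta\in(0,1]$ and a mass $m\in(0,1/100]$. Put $p=(1+\delta)/2$ and $q=(1-\delta)/2$.

There are two hubs $h_0,h_1$, and $2K$ ladders of each type $c\in\{1,2\}$. Each ladder has its own states $(i,z)\in\{1,\dots,n\}\times\{0,1\}$ and its own hidden bits $y_1,\dots,y_{n-1}$. Its oriented edges are
$$h_z\to(1,z),\qquad(i,z)\to(i+1,z\oplus y_i),\qquad(n,z)\to h_z .$$
A ladder thus consists of two tracks, each running from a hub to a hub. Call it *crossed* if its bits have odd parity, so that each track joins different hubs.

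From a ladder state, the chain moves forwards with probability $p$ and backwards with probability $q$. Set $a_{c,0}=m/n$ and $a_{c,1}=c/(3n)$. From $h_z$, the chain enters each ladder of type $c$ at $(1,z)$ with probability $p\,a_{c,z}/(2K)$, and at $(n,z)$ with probability $q\,a_{c,z}/(2K)$. Otherwise it stays at $h_z$.

The bits are *$c$-admissible* if at least $K$ ladders of type $c$ are crossed and no ladder of the other type is crossed.

**Lemma 4.** *For $c$-admissible bits, the kernel is ergodic and its time-reversal is obtained by exchanging $p$ and $q$. Its irreversibility is at most $9m\delta^2$, its mixing time is at most $300n/\delta$, and $\ell=\Omega(n)$. Moreover,*
$$\rho_c:=\langle h_1|\big(2|\pi\rangle\langle\pi|-1\big)|h_0\rangle=\frac{2\sqrt{3m/c}}{1+2m+6m/c},\qquad\text{so that}\quad\rho_1-\rho_2\ge\frac{\sqrt m}2 .$$

**Proof.** A crossed ladder joins the hubs in both directions, and the hubs have positive holding probability. So the kernel is ergodic.

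Give the hubs weights $\omega_0=1$ and $\omega_1=3m/c$. Give weight $\omega_za_{c',z}/(2K)$ to each state of a type-$c'$ track that starts at $h_z$. Because $\omega_0a_{c,0}=\omega_1a_{c,1}$, the same value is obtained from the hub at which the track ends. Every edge of a track of weight $\omega$ therefore carries flow $p\omega$ forwards and $q\omega$ backwards. These flows balance at each ladder state and, ladder by ladder, at each hub.

The weights are thus stationary, and reversing the flows exchanges $p$ and $q$. The total weight is $1+2m+6m/c$, which gives $\rho_c$ and $\pi(h_0)\ge1-8m$. Since $m\le1/100$, we have $\rho_1\ge3.2\sqrt m$ and $\rho_2\le2.5\sqrt m$.

Next, $V\le1-2\sqrt{pq}\le\delta^2$ everywhere, and $V(h_0)\le(2m/n)\delta^2\le m\delta^2$. Hence the irreversibility is at most $9m\delta^2$.

By optional stopping, a hub is reached from any ladder state in expected time at most $n/\delta$. Starting at $h_1$, consider the first positive time at which the chain is at a hub. Its law does not depend on the bits. When no ladder is crossed, it is the return time to $h_1$, which carries half the stationary mass of its communicating class. Its mean is therefore $2$, by Kac's formula.

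A walk started at position $1$ of a track reaches the far end before returning with probability at least $1-q/p$. So the hub reached from $h_1$ is $h_0$ with probability at least $\frac12p\,a_{c,1}(1-q/p)\ge\delta/(6n)$. By Wald's identity, the expected time from $h_1$ to $h_0$ is at most $12n/\delta$. Lemma 3 with $\Lambda=13n/\delta$ bounds the mixing time.

Finally, let $f=\min\{i,n+1-i\}$ on one track and $f=0$ elsewhere. If the states of this track have stationary probability $\omega$, then $\mathcal E(f)\le(n+1)\omega/2$. The support of $f$ has mass below $1/2$, so $\mathrm{Var}_\pi(f)\ge\mathbb E_\pi[f^2]/2=\Omega(n^3\omega)$. Hence $\ell=\Omega(n)$. **End of proof.**

**Proof of Proposition 5.**

*Statement 1, first term.* On $\mathbb S=\{0,1\}$, take $P(0,1)=\sin^2\alpha$ and $P(1,0)=\sin^2\beta$, with $\alpha,\beta\in(0,1/2]$. This kernel is reversible, and its second eigenvalue is $1-\sin^2\alpha-\sin^2\beta\ge0$. It belongs to $\mathcal C(\tau,0)$ when $\max\{\alpha,\beta\}\ge\alpha_0:=2/\sqrt\tau$.

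Written with sines and cosines, the oracles are unitary for all real $\alpha,\beta$. The $(0,0)$ entry $A(\alpha,\beta)$ of the matrix encoded by $U$ is thus a trigonometric polynomial of degree at most $2T$, bounded by one. It approximates $2\pi(0)-1$ on the class. By continuity, $|A(\alpha,0)+1|\le\epsilon$ and $|A(0,\alpha)-1|\le\epsilon$ for $\alpha\in[\alpha_0,1/2]$.

One of the functions $\operatorname{Re}A(\alpha,0)+1$ and $\operatorname{Re}A(0,\alpha)-1$ has modulus at least one at $\alpha=0$. Call it $u$, and note that $|u|\le2$. Choose $k=\mathcal O(\log(1/\epsilon))$ with $\cos^{2k}(1/4)\le\epsilon$. Then
$$u(\alpha)\,u(-\alpha)\cos^{2k}(\alpha/2)$$
is a polynomial in $\cos\alpha$ of degree at most $4T+k$. It is at least one at $\cos\alpha=1$, and bounded by $4\epsilon$ for $\cos\alpha\in[-1,\cos\alpha_0]$. The extremal growth property of Chebyshev polynomials gives $1\le4\epsilon\,e^{\mathcal O(\alpha_0(4T+k))}$. For $\tau_0$ large and $\epsilon_0$ small, this forces $T=\Omega(\sqrt\tau\log(1/\epsilon))$.

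*Statement 1, second term.* Let $\theta>0$ and $\epsilon\le1/480$. Take the ladder kernels with
$$m=\max\Big\{\frac\theta{100},(44\epsilon)^2\Big\},\quad\delta=\sqrt{\frac{\theta}{100m}},\quad n=\Big\lfloor\frac{\delta\tau}{300}\Big\rfloor,\quad K=\Big\lfloor\log_{11}\frac{\sqrt m}{4\epsilon}\Big\rfloor\ge1 .$$
Considering the two possible values of $m$ shows that $\delta K=\Theta(\log(1+\sqrt\theta/\epsilon))$.

If $n<2$ and $\tau\ge600$, then $\delta<1$, so $\sqrt\theta/\epsilon=440\delta=\mathcal O(1/\tau)$. The second term is then $\mathcal O(1)$ and there is nothing to prove. Assume $n\ge2$. By Lemma 4, all admissible kernels lie in $\mathcal C(\tau,\theta)$.

For arbitrary bits, define the second oracle by exchanging $p$ and $q$. Each entry of either oracle depends on at most two bits. Hence $A(y)=\operatorname{Re}\langle0,h_1|U|0,h_0\rangle$ is a multilinear polynomial of degree at most $2T$ in the signs $(-1)^{y_i}$.

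Average $A$ over all bits with prescribed ladder parities. A monomial survives only if, in every ladder, it contains all the bits or none. The average therefore has degree at most $2T/(n-1)$ in the parities.

Let $u_c(k)$ be its further average over the choices of exactly $k$ crossed ladders of type $c$ and none of the other type. By symmetrization [15], $u_c$ is a polynomial of degree at most $2T/(n-1)$. It satisfies
$$u_1(0)=u_2(0),\qquad|u_c(k)-\rho_c|\le\epsilon\quad(k=K,\dots,2K).$$
Suppose that $2T\le K(n-1)$. Lagrange interpolation at these $K+1$ points gives
$$|u_c(0)-\rho_c|\le\epsilon\sum_{j=0}^K\frac{(2K)^K}{j!\,(K-j)!}\le(4e)^K\epsilon<11^K\epsilon\le\frac{\sqrt m}4 .$$
This contradicts $\rho_1-\rho_2\ge\sqrt m/2$. Thus $T>K(n-1)/2=\Omega(\tau\log(1+\sqrt\theta/\epsilon))$. The larger of the two lower bounds is at least half their sum.

*Statement 2.* Apply Lemma 4 with $\delta=1$, $m=\theta/100$, $n=\lfloor\tau/300\rfloor$ and $K=1$. No edge can be traversed in both directions, so $D$ is diagonal.

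*Statement 3.* Let $N$ be even, and let $\varphi:\{1,\dots,N\}\to\{1,\dots,N\}$ be either one-to-one or two-to-one. Deciding which, with bounded error, takes $\Omega(N^{1/3})$ quantum queries to $\varphi$ [19, 20].

Put $m=(48\epsilon)^2\le1/100$ and $\lambda=40/\tau$. Take states $h$, $(1,i)$ and $(2,i)$ for $1\le i\le N$. Set
$$P(h,(1,i))=\frac{m\lambda}N,\qquad P((1,i),(2,j))=\frac\lambda2\Big(\frac1N+\mathbf 1_{j=\varphi(i)}\Big),\qquad P((2,j),h)=\lambda,$$
with the remaining probability on the diagonal. This kernel is ergodic. The stationary weights of $h$, $(1,i)$ and $(2,j)$ are $1$, $m/N$ and $m(1+|\varphi^{-1}(j)|)/(2N)$.

Lemma 3 with $\Lambda=2/\lambda$ bounds the mixing time by $\tau$. The irreversibility is the total off-diagonal flow, which is at most $3m\lambda=C_0\epsilon^2/\tau$ with $C_0=120\cdot48^2$. So the kernel lies in $\mathcal C(\tau,\theta)$.

Consider the matrix element of $2|\pi\rangle\langle\pi|-1$ between $|h\rangle$ and $N^{-1/2}\sum_j|(2,j)\rangle$. It equals $2\sqrt m/(1+2m)$ if $\varphi$ is one-to-one. Otherwise it is multiplied by $(\sqrt{1/2}+\sqrt{3/2})/2<0.966$. The two values differ by more than $3\epsilon$, so amplitude estimation separates them with $\mathcal O(1/\epsilon)$ runs of $U$ and its inverse. A query to $O_P$ is simulated by two queries to $\varphi$. Hence $T=\Omega(\epsilon N^{1/3})$. **End of proof.**
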